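# Generating Finite-field Consensus Graphs – The Cost of Passing the Triangular Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** — This paper determines how much arithmetic is needed to generate a given number of the $p^{(N-1)^2}$ weighted graphs admissible for consensus of $N$ agents over $\mathbb F_p$. Generators are arithmetic programs, independent of $p$, with random draws, zero tests and rejection. Their outputs are counted as $p\to\infty$. A triangular construction gives $p^{\binom N2}$ graphs with no multiplications. For every feasible $k\ge 8$, generating about $p^{\binom N2+kN}$ graphs requires $\Omega(Nk^{\omega-1})$ multiplications and divisions, where $\omega$ is the exponent of matrix multiplication. A block triangular algorithm uses $O(Nk^{\beta-1})$ for any $\beta>\omega$. Unless $\omega=2$, quadratic-time generators therefore reach only $p^{(1/2+o(1))N^2}$ graphs. The corresponding threshold is also located, to within $o(N^2)$ in the exponent, for the graphs that converge at least as fast as any given seed.

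## I. Introduction and Preliminaries

Agents that store and exchange symbols from a finite alphabet can be modeled as linear systems over $\mathbb F_p$. Their consensus is characterized in [1], and more general dynamics are treated in [2]–[4]. In [1] and [4] the graph matrix must be *admissible*: row-stochastic, with one eigenvalue $1$ and all others $0$.

Hengster-Movrić, Lehký and Adib Yaghmaie [4] generate admissible matrices $T^{-1}E_0T$ from a seed $E_0$, and give two algorithms for drawing $T$. Sampling and rejection gives access to all invertible row-stochastic $T$, permutations excepted, at $O(N^3)$ operations per trial. The triangular form algorithm takes $O(N^2)$ operations, but gives fewer than $p^{\binom N2}$ matrices. This is roughly the square root of the number of admissible graphs. Is that loss peculiar to triangular matrices, or must every fast generator suffer it? More generally, **how many admissible graphs can be generated with a given amount of arithmetic?**

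Two lines of earlier work bear on this question. Gerstenhaber [5] bounds the dimension of a *linear* space of nilpotent $n\times n$ matrices by $\binom n2$, and refines the bound for a prescribed Jordan type; see [6], [7] for extensions. This concerns generators that do not multiply at all. At the other end, Randall [8] generates uniform invertible matrices in matrix multiplication time. Lower bounds by matrix multiplication are known for several problems of linear algebra [9], for polynomials vanishing on low-rank matrices [10], and for verifying real matrix products [11].

This paper makes two contributions. First, it finds the trade-off between cost and number of graphs over the whole range, up to an arbitrarily small loss in the exponent. In contrast to [5]–[7], the generated family may be nonlinear. In contrast to [9]–[11], no input–output task is prescribed: the generator may choose *any* family of the required size, even one of codimension proportional to $N^2$. Second, for every seed, it shows that about half of the available parameters cost no multiplications, while any further $\varepsilon N^2$ cost $\Omega_\varepsilon(N^\omega)$. The lower bounds concern programs independent of $p$, and are superquadratic only if $\omega>2$.

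Several ideas in the proofs are borrowed. Truncating a computation to low degree is due to Strassen [12], and removing multiplicities by perturbation follows Bürgisser [13]. Borel's fixed point theorem is applied to nilpotent spaces in [6]. The relation between $\operatorname{Tr}(H^3)$ and $\omega$ is from [14].

The rest of Section I fixes the model. Section II extracts two cubic forms from a generator. Section III proves the general lower bound, and Section IV treats a given seed. Section V gives the matching algorithms, Section VI an example, and Section VII the conclusions.

### A. Admissible Graph Matrices

Throughout, $N\ge2$, $n=N-1$, and $[A,B]=AB-BA$. An $N\times N$ matrix $E$ over a field is *admissible* if
$$E\mathbf 1_N=\mathbf 1_N,\qquad \det(\lambda I_N-E)=(\lambda-1)\lambda^{N-1}.$$
Over $\mathbb F_p$, these are the matrices for which $x(t+1)=Ex(t)$ reaches nontrivial consensus [1]. The change of basis of [4], which sends $\mathbf e_N$ to $\mathbf 1_N$, writes each of them uniquely as
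$$E(X,\mathbf c)=Q\begin{bmatrix}X&\mathbf 0\\ \mathbf c^\top&1\end{bmatrix}Q^{-1},\qquad Q=\begin{bmatrix}I_n&\mathbf 1_n\\ \mathbf 0^\top&1\end{bmatrix},\tag{1}$$
with $X$ nilpotent and $\mathbf c$ arbitrary. Evaluating (1) takes $O(N^2)$ additions and subtractions. There are $p^{n(n-1)}$ nilpotent matrices $X$ [15], hence $p^{(N-1)^2}$ admissible matrices.

### B. Generators

**Definition 1.** A *generator* $\mathcal A$, for a given $N$, is a finite tree of instructions of four kinds:

1. draw a field element;
2. form an affine combination of earlier values with integer coefficients;
3. multiply or divide two earlier values;
4. branch according to whether an earlier value is zero.

A run either rejects or returns an $N\times N$ array of its values. Division by zero rejects. The set of matrices that can be returned over a field $\mathbb F$ is $\mathcal A(\mathbb F)$. The generator is *straight-line* if every test rejects on the outcome zero.

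**Definition 2.** A generator is *sound* if $\mathcal A(\mathbb F_p)$ consists of admissible matrices for all sufficiently large primes $p$. Its *cost* is the largest number of multiplications and divisions in a returning path. Its *reach* is
$$d(\mathcal A)=\limsup_{p\to\infty}\ \log_p|\mathcal A(\mathbb F_p)|.$$

**Remark 1.** Additions, tests and rejected trials are free, which only strengthens the lower bounds. One trial of either algorithm of [4], followed by the transformation of an admissible integer seed, is a sound generator. Identifying isomorphic graphs changes counts by a factor of at most $N!$, so it does not affect the reach.

### C. Cubic Forms and Matrix Multiplication

Let $\omega\ge 2$ be the exponent of matrix multiplication over $\mathbb C$, which equals that over $\mathbb Q$ [16]. Recent preprints give $\omega\le 9/4$ [17], [18]; no proof below uses this value.

For a complex cubic form $f$, let $\operatorname{ch}(f)$ be the least $s$ such that $f$ is a limit of sums of $s$ products of three linear forms. This is the *border Chow rank*. It does not increase under linear substitutions, and the condition $\operatorname{ch}(f)\le s$ is Zariski closed.

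**Lemma 1.** If $A_j,B_j,C_j$, $j=1,\dots,q$, are $m_j\times m_j$ matrices of independent variables, then
$$\operatorname{ch}\Big(\sum\nolimits_j\operatorname{Tr}(A_jB_jC_j)\Big)\ge\frac16\sum\nolimits_j m_j^{\omega}.$$

*Proof.* The part of a product of three linear forms that is trilinear in $(A,B,C)$ is a sum of six rank-one tensors. Hence the border rank $R$ of this direct sum of matrix products is at most six times the left-hand side. Schönhage's asymptotic sum inequality [19] states that $\sum_j m_j^\omega\le R$ if $R>q$. If $R\le q$, the flattening bound $R\ge\sum_j m_j^2$ forces all $m_j=1$, and the same inequality holds. ∎

We also use *Borel's fixed point theorem*: a connected solvable linear algebraic group acting on a nonempty complex projective algebraic set has a fixed point [20, Theorem 10.4].

## II. Algebraic Structure of Generators

Fix a returning path of a generator of cost $s$, and let $y$ list the values along it. The runs following this path are exactly the solutions of a system with integer coefficients. It consists of affine equations, inequations $y_j\ne0$, and at most $s$ equations
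$$f_i(y)=a_i(y)b_i(y)-c_i(y)=0,\tag{2}$$
with $a_i,b_i,c_i$ affine. The output $\pi(y)$ is affine in $y$.

Let $D$ be the dimension of the Zariski closure of $\mathcal A(\mathbb C)$. We disregard generators with $\mathcal A(\mathbb C)=\emptyset$. They return nothing for large $p$, and nothing for any $p$ if they are straight-line.

### A. From Finite Fields to Complex Numbers

**Lemma 2.** For a generator of cost $s$:

a) $d(\mathcal A)\le D$;

b) an integer polynomial vanishing on $\mathcal A(\mathbb F_p)$ for all large $p$ vanishes on $\mathcal A(\mathbb C)$;

c) if $\mathcal A$ is straight-line, then $|\mathcal A(\mathbb F_p)|\le2^sp^D$ for every prime $p$.

*Proof.* a) The closure of $\mathcal A(\mathbb C)$ is the zero set of finitely many integer polynomials. By the Nullstellensatz, with denominators cleared, they vanish on $\mathcal A(\mathbb F_p)$ for all large $p$. Noether normalization over $\mathbb Q$, reduced modulo $p$, bounds the number of their common zeros by $O(p^D)$.

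b) Suppose that the polynomial is nonzero at the output of a complex run. By the Nullstellensatz, the same happens for a run with values in a number field. That field has infinitely many prime ideals whose residue field is a prime field. Reduction modulo all but finitely many of them gives a run over $\mathbb F_p$ with the same property, a contradiction.

c) Suppose that some run over $\mathbb F_p$ returns. Then every value is a rational function of the draws that can be reduced modulo $p$, and no divisor or tested value reduces to zero. Any $D+1$ output entries satisfy a polynomial relation with coprime integer coefficients, and this relation remains nontrivial modulo $p$. Hence $\dim\mathcal A(\overline{\mathbb F}_p)\le D$.

The runs over $\overline{\mathbb F}_p$ form an irreducible open subset of an intersection of hyperplanes and at most $s$ quadrics. By Bézout's inequality its closure has degree at most $2^s$, and affine maps do not increase the degree [16, Chapter 8]. Finally, an affine variety of dimension at most $D$ and degree $\delta$ has at most $\delta p^D$ points over $\mathbb F_p$ [21, Lemma 2.1]. ∎

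### B. Local Expansion of the Output

For a map $\Gamma$ holomorphic near $0$, write $\Gamma_j$ for its homogeneous Taylor term of degree $j$.

**Lemma 3.** For a generator of cost $s$, there is a holomorphic map $\Gamma$ from a ball centered at $0$ into $\mathcal A(\mathbb C)$ such that:

a) $\Gamma_1$ has rank $D$, and the rank of each power $\Gamma(u)^j$ is independent of $u$;

b) $\Gamma$ is the uniform limit, as $t\to0$, of holomorphic maps $\Gamma^t$ for which all entries of $\Gamma^t_2$ and $\Gamma^t_3$ lie in an ideal $(q_1^t,\dots,q_s^t)$, each $q_i^t$ being a product of two linear forms.

*Proof.* Choose a path whose outputs have dimension $D$. Identify the solution set of its affine equations with $\mathbb C^M$, and let $Y\subseteq\mathbb C^M$ be defined by (2). Some irreducible component $Z$ of $Y$ contains runs and has $\dim\pi(Z)=D$. On a dense Zariski open subset $U\subseteq Z$, the inequations hold, $Z$ is smooth, the differential of $\pi|_Z$ has rank $D$, and the powers of $\pi(y)$ have constant ranks. Put $e=\dim Z$. If $e=M$, take $\Gamma^t=\Gamma=\pi$ near a point of $U$.

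Otherwise, let $F$ consist of $M-e$ general linear combinations of the $f_i$. Then $Z$ is a component of $F^{-1}(0)$. Indeed, an irreducible variety properly containing $Z$ is not contained in $Y$, so each successive combination cuts it properly. Near a general point of $U$, choose affine coordinates $(u,v)\in\mathbb C^e\times\mathbb C^{M-e}$, centered there, in which the set $F^{-1}(0)$ is a graph $\gamma(u)=(u,\phi(u))$.

The derivative $\partial_vF$ may be singular along this graph, so we perturb the equations. The map $G(u,v)=(u,F(u,v))$ has an isolated zero at the origin. It is therefore a proper branched covering between suitable small neighborhoods, unramified outside the zero set of a nonzero holomorphic function $\Delta$ on the target [22]. Choose $w$ with $\Delta(u,tw)\not\equiv0$, and write
$$\Delta(u,tw)=t^{\kappa}\Delta'(u,t),\qquad \Delta'(u,0)\not\equiv0.$$
There is a small closed ball $\mathcal B$ such that $\Delta'(u,t)\ne0$ for all $u\in\mathcal B$ and all small $t$.

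For small $t\ne0$, the simply connected set $\mathcal B\times\{tw\}$ thus lifts to a holomorphic map $\gamma^t(u)=(u,\phi^t(u))$. Along it, $F=tw$ and $\partial_vF$ is invertible. As $G$ is proper and $G^{-1}(u,0)=\{\gamma(u)\}$, the maps $\gamma^t$ converge uniformly to $\gamma$. Move the origin of $u$ to the center of $\mathcal B$, and put $\Gamma=\pi\circ\gamma$ and $\Gamma^t=\pi\circ\gamma^t$. Then a) holds.

Write $F=\sum_i\mathbf k_if_i$ with constant vectors $\mathbf k_i$. Let $\bar a_i,\bar b_i$ be the linear parts of $a_i,b_i$, and let $F'$ be the differential of $F$ at $\gamma^t(0)$. Put $q_i^t=\bar a_i(\gamma_1^t)\bar b_i(\gamma_1^t)$. The terms of degrees two and three in $F\circ\gamma^t=tw$ read
$$F'\gamma_2^t=-\sum\nolimits_i\mathbf k_iq_i^t,$$
$$F'\gamma_3^t=-\sum\nolimits_i\mathbf k_i\big(\bar a_i(\gamma_1^t)\bar b_i(\gamma_2^t)+\bar a_i(\gamma_2^t)\bar b_i(\gamma_1^t)\big).$$
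Both $\gamma_2^t$ and $\gamma_3^t$ have only $v$-components, on which $F'$ is invertible. Hence the entries of $\gamma_2^t$, and then those of $\gamma_3^t$, lie in $(q_1^t,\dots,q_s^t)$. Since $\pi$ is affine, b) follows. ∎

### C. Two Cubic Forms

For a complex matrix $E$, let $\mathcal T_E=\{[A,E]:A\in\mathbb C^{N\times N}\}$ be the tangent space to its similarity class. Let $\mathcal Z_E$ be the space of matrices commuting with $E$. Since $\operatorname{Tr}(A[B,E])=-\operatorname{Tr}(B[A,E])$, the formula
$$\langle[A,E],H\rangle=\operatorname{Tr}(AH)$$
defines a nondegenerate skew form on $\mathcal T_E$, the Kirillov–Kostant–Souriau form. Multiplication on either side by $C\in\mathcal Z_E$ preserves $\mathcal T_E$, and
$$\langle CH,H'\rangle=\langle H,H'C\rangle.\tag{3}$$
Define a cubic form on $\mathcal T_E\oplus\mathcal Z_E$ by
$$\Phi_E(H,C)=\langle[C,H],H\rangle=\operatorname{Tr}(C[A,H]),\qquad H=[A,E].$$

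**Lemma 4.** For a sound generator of cost $s$, there are an admissible $E\in\mathcal A(\mathbb C)$ and a $D$-dimensional subspace $W\subseteq\mathcal T_E$ with
$$\operatorname{ch}\big(\operatorname{Tr}(H^3)|_W\big)\le s,\qquad\operatorname{ch}\big(\Phi_E|_{W\oplus\mathcal Z_E}\big)\le s.\tag{4}$$

*Proof.* Take $\Gamma$ from Lemma 3, and put $E=\Gamma_0$ and $W=\operatorname{im}\Gamma_1$. By Cauchy's formula, $\Gamma_j^t\to\Gamma_j$ for each $j$. By Lemma 2b), every $\Gamma(u)$ is admissible, so $\operatorname{Tr}(\Gamma(u)^3)=1$.

The cubic Taylor term of $\operatorname{Tr}((\Gamma^t)^3)$ therefore tends to zero. It equals $\operatorname{Tr}((\Gamma_1^t)^3)$ plus terms containing $\Gamma_2^t$ or $\Gamma_3^t$. The latter add up to $\sum_iq_i^tl_i^t$ for some linear forms $l_i^t$. Hence $\operatorname{ch}(\operatorname{Tr}(\Gamma_1^3))\le s$.

By Lemma 3a), all $\Gamma(u)$ are similar to $E$. The map $g\mapsto gEg^{-1}$ is a submersion onto the similarity class. For fixed $u$ and small $\theta$, one can thus write $\Gamma(\theta u)=gEg^{-1}$ with $g=\exp(\theta A+\theta^2B+\cdots)$. This gives
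$$\Gamma_1(u)=[A,E],\qquad\Gamma_2(u)=[B,E]+\tfrac12[A,[A,E]].$$
In particular, $W\subseteq\mathcal T_E$. As $\operatorname{Tr}(C[B,E])=0$ for $C\in\mathcal Z_E$,
$$\Phi_E(\Gamma_1(u),C)=2\operatorname{Tr}(C\Gamma_2(u))=\lim_{t\to0}2\operatorname{Tr}(C\Gamma_2^t(u)).$$
Each form under the limit is a sum of the $q_i^t(u)$ multiplied by linear forms in $C$. Substituting a linear right inverse of $\Gamma_1$ in both estimates yields (4). ∎

## III. General Admissible Graphs

The generator is free to choose the subspace $W$. The next result shows that no large subspace avoids matrix multiplication.

**Lemma 5.** Let $W\subseteq\mathbb C^{r\times r}$ be a subspace with $\dim W\ge\binom r2+kr$, where $k>7$ is real. Then
$$\operatorname{ch}\big(\operatorname{Tr}(H^3)|_W\big)\ge\frac r{18}\Big(\frac{k-7}6\Big)^{\omega-1}.$$

*Proof.* Denote the left-hand side by $s$. The subspaces of the same dimension on which $\operatorname{ch}(\operatorname{Tr}(H^3))\le s$ form a nonempty closed subset of the Grassmannian, invariant under similarity. By Borel's theorem, we may assume that $W$ is invariant under all upper triangular similarity transformations.

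Invariance under diagonal matrices implies that, for $a\neq b$, $\mathbf e_a\mathbf e_b^\top\in W$ whenever some member of $W$ has a nonzero $(a,b)$ entry. Let $h_i$ be the largest $h>i$ with $\mathbf e_h\mathbf e_i^\top\in W$, and put $h_i=i$ if there is none. Then
$$\dim W\le\binom r2+r+\sum\nolimits_i(h_i-i).\tag{5}$$
The $(a,b)$ entry of $g\mathbf e_h\mathbf e_i^\top g^{-1}$ is $g_{ah}(g^{-1})_{ib}$. For general upper triangular $g$, it is nonzero whenever $a\le h$ and $b\ge i$. Hence $W$ contains every off-diagonal matrix unit with both indices in the interval $I_i=\{i,\dots,h_i\}$.

Select a longest interval, discard all intervals meeting it, and repeat. This produces disjoint intervals, of cardinalities $\ell_j$. Step $j$ removes at most $2\ell_j-1$ intervals $I_i$, each with $h_i-i\le\ell_j-1$. Put $m_j=\lfloor\ell_j/3\rfloor$. Since $\ell_j(\ell_j-1)\le9m_j^2+3\ell_j$,
$$\sum\nolimits_i(h_i-i)\le2\sum\nolimits_j\ell_j(\ell_j-1)\le18\sum\nolimits_jm_j^2+6r.$$
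By (5), $\sum_jm_j^2\ge(k-7)r/18$, whereas $\sum_jm_j\le r/3$. Hölder's inequality gives
$$\sum\nolimits_jm_j^\omega\ge\frac{(\sum_jm_j^2)^{\omega-1}}{(\sum_jm_j)^{\omega-2}}\ge\frac r3\Big(\frac{k-7}6\Big)^{\omega-1}.$$

In each selected interval with $m_j\geq1$, place the principal submatrix
$$\begin{bmatrix}0&A_j&0\\0&0&B_j\\C_j&0&0\end{bmatrix}$$
with blocks of size $m_j$, and set all other entries to zero. The resulting $H$ lies in $W$, and $\operatorname{Tr}(H^3)=3\sum_j\operatorname{Tr}(A_jB_jC_j)$. Lemma 1 completes the proof. ∎

**Theorem 1.** A sound generator $\mathcal A$ of cost $s$ has reach at most
$$d_N(s)=\binom N2+7N+6N\Big(\frac{18s}N\Big)^{1/(\omega-1)}.$$
Equivalently, reach $\binom N2+kN$ with $k>7$ requires
$$s\ge\frac N{18}\Big(\frac{k-7}6\Big)^{\omega-1}.\tag{6}$$
If $\mathcal A$ is also straight-line, then $|\mathcal A(\mathbb F_p)|\le2^sp^{d_N(s)}$ for every prime $p$.

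*Proof.* Lemmas 4 and 5 give $D\le d_N(s)$. The claims follow from Lemma 2a) and c). ∎

**Remark 2.** The last statement applies to a fixed field. Suppose that $\omega>2$, and fix $c,\varepsilon>0$ and a prime $p\ge2^{2c/\varepsilon}$. For all large $N$, a sound straight-line generator of cost at most $cN^2$ returns at most $p^{(1/2+\varepsilon)N^2}$ matrices over $\mathbb F_p$. No bound is claimed for programs designed for one prime only. With free tests, these could multiply by table lookup.

The same trade-off governs the transformation matrices of [4], provided that their determinants are returned as well. For a triangular matrix, this adds fewer than $N$ multiplications.

**Proposition 1.** Suppose that, for all large $p$, a generator of cost $s$ returns only pairs $(T,\det T)$ with $T\in\mathbb F_p^{N\times N}$ invertible. If its reach is at least $\binom N2+kN$, $k>7$, then (6) holds with $s+1$ in place of $s$.

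*Proof.* The proofs of Lemmas 2 and 3 allow an additional scalar output. They give $\Gamma=(T,\delta)$ with $\delta=\det T$, where the linear map $T_1$ has rank $D$. We may assume that the generator rejects when $\delta=0$, so the matrix $T_0$ is invertible.

The cubic Taylor term of $\log\det T^t-\log\delta^t$ tends to zero. Modulo $(q_1^t,\dots,q_s^t)$, it equals
$$\tfrac13\operatorname{Tr}\big(((T_0^t)^{-1}T_1^t)^3\big)-\tfrac13(\delta_1^t/\delta_0^t)^3.$$
Thus $\operatorname{ch}(\operatorname{Tr}(H^3))\le s+1$ on the $D$-dimensional space $T_0^{-1}\operatorname{im}T_1$, and Lemma 5 applies. ∎

## IV. Graphs with a Given Seed

The *type* of an admissible $E$ is the partition $\mu=(\mu_1\ge\mu_2\ge\cdots)$ of $n$ given by $\dim\ker E^j=\mu_1+\dots+\mu_j$. Admissible matrices of the same type are similar. A similarity between them preserves $\operatorname{span}(\mathbf 1_N)$, so it can be scaled to be row-stochastic. The types are therefore exactly the classes that [4] explores from a seed.

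For a seed $E_0$ of type $\mu$, let $\mathcal E_\mu$ be the set of admissible $E$ that converge at least as fast, meaning that
$$\operatorname{rank}E^j\le\operatorname{rank}E_0^j\quad\text{for all }j.$$
This set depends only on $\mu$, contains the class of $E_0$, and is defined by integer polynomials. Put
$$h_\mu=\tfrac12\Big(N^2-1-\sum\nolimits_i\mu_i^2\Big).$$
A nilpotent matrix of type $\nu$ has a centralizer of dimension $\sum_i\nu_i^2$. The type $\nu$ of any member of $\mathcal E_\mu$ majorizes $\mu$, so $\sum_i\nu_i^2\ge\sum_i\mu_i^2$. Consequently,
$$\dim\mathcal T_E\le2h_\mu\quad\text{for complex }E\in\mathcal E_\mu.\tag{7}$$
By (1), $\mathcal E_\mu$ has $\Theta(p^{2h_\mu-n})$ members as $p\to\infty$.

For a fast seed, $h_\mu$ is far below $\binom N2$, and Theorem 1 says nothing about reaches near $h_\mu$. The second form in (4) closes this gap.

**Theorem 2.** For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $N_\varepsilon$ with the following property. Let $N\ge N_\varepsilon$, let $\mu$ be any partition of $N-1$, and let $\mathcal A(\mathbb F_p)\subseteq\mathcal E_\mu$ for all large $p$. If $d(\mathcal A)\ge h_\mu+\varepsilon N^2$, then the cost of $\mathcal A$ is at least $c_\varepsilon N^\omega$.

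*Proof.* Let $s$ be the cost, and take $E,W$ from Lemma 4. By Lemma 2 and (7),
$$\dim W\ge\tfrac12\dim\mathcal T_E+\varepsilon N^2.\tag{8}$$
Put $\ell=\lceil2/\varepsilon\rceil$, and use a Jordan basis of $E$ to write
$$\mathbb C^N=V_0\oplus V_1\oplus\dots\oplus V_r.$$
Here $V_1,\dots,V_r$ carry the nilpotent Jordan blocks of size at most $\ell$, ordered by size. The space $V_0$, of dimension $n_0$, carries all other blocks.

For $a,b\ge1$ with $\dim V_a=\dim V_b$, let $P_{ab}\in\mathcal Z_E$ send the Jordan basis of $V_b$ to that of $V_a$ and vanish on the other summands. Let $P_{00}$ be the projection onto $V_0$. The invertible matrices $P_{00}+\sum_{1\le a\le b}g_{ab}P_{ab}$ form a connected solvable group. Conjugation by this group preserves $\mathcal T_E$, $\mathcal Z_E$ and both cubic forms. By Borel's theorem, we may assume that $W$ is invariant under it, with (4) and (8) still valid.

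Let $\mathcal T_{ij}=\mathcal T_E\cap\operatorname{Hom}(V_j,V_i)$ and $W_{ij}=W\cap\mathcal T_{ij}$. The diagonal subgroup acts on the spaces $\mathcal T_{ij}$, $i\ne j$, by distinct nontrivial characters. Since $\sum_{i\ge1}\dim\mathcal T_{ii}\le\ell N$,
$$\dim W\le\dim W_{00}+\ell N+\sum\nolimits_{i\ne j}\dim W_{ij}.$$
The skew form pairs $\mathcal T_{ij}$ perfectly with $\mathcal T_{ji}$, and trivially with all other summands. Let $\rho_{ij}$ be its rank on $W_{ij}\times W_{ji}$. Then
$$\dim W_{ij}+\dim W_{ji}\le\dim\mathcal T_{ij}+\rho_{ij}.$$

The space $V_0$ carries at most $1+N/\ell$ Jordan blocks. A commuting map is determined by its values on one cyclic vector per block, so $\dim\mathcal T_{00}\ge n_0^2-N(1+N/\ell)$. Combining these estimates with (8) gives, for $N$ large in terms of $\varepsilon$,
$$\Big(\dim W_{00}-\frac{n_0^2}2\Big)+\sum_{i<j}\rho_{ij}\ge\varepsilon N^2-\ell N-\frac N2-\frac{N^2}{2\ell}\ge\frac{\varepsilon N^2}2.$$
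One of the two terms on the left is at least $\varepsilon N^2/4$.

*Case 1: $\dim W_{00}\ge n_0^2/2+\varepsilon N^2/4$.* Then $n_0\ge\sqrt\varepsilon N/2$. Apply Lemma 5 to $W_{00}$, with matrix size $n_0$ and $k=\varepsilon N/4$. The first inequality in (4) gives $s=\Omega_\varepsilon(N^\omega)$.

*Case 2: $\sum_{i<j}\rho_{ij}\ge\varepsilon N^2/4$.* For $i\ge1$, put $\rho_i=\sum_{j\ne i}\rho_{ij}$. Then $\rho_i\le\ell N$ and $\sum_{i\ge1}\rho_i\ge\varepsilon N^2/4$. Let $m=\lfloor\varepsilon N/(32\ell^2)\rfloor$.

Discard the first $m$ and the last $m$ indices of each block size. Together they contribute at most $2m\ell^2N\le\varepsilon N^2/16$ to the sum. Some remaining index $i$ therefore has $\rho_i\ge\varepsilon N/8$, and $V_{i-m},\dots,V_{i+m}$ all carry blocks of the same size. Let $J$ be the complement of $\{i-m,\dots,i+m\}$ in $\{0,\dots,r\}$. Then
$$\sum\nolimits_{j\in J}\rho_{ij}\ge\varepsilon N/8-2m\ell^2\ge m.$$
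Hence there are $R_1,\dots,R_m\in\bigoplus_{j\in J}W_{ij}$ and $S_1,\dots,S_m\in\bigoplus_{j\in J}W_{ji}$ with $\langle R_\alpha,S_{\alpha'}\rangle=\delta_{\alpha\alpha'}$.

Let $a$ range over $i-m,\dots,i-1$, and $b$ over $i+1,\dots,i+m$. Conjugation by $I+P_{ai}$ sends $R_\alpha$ to $R_\alpha+P_{ai}R_\alpha$. Conjugation by $I+P_{ib}$ sends $S_\alpha$ to $S_\alpha-S_\alpha P_{ib}$. By invariance, $W$ contains
$$H'=\sum\nolimits_{a,\alpha}x_{a\alpha}P_{ai}R_\alpha,\qquad H''=\sum\nolimits_{\alpha,b}y_{\alpha b}S_\alpha P_{ib}$$
for all $x,y$. Put $H=H'+H''$ and $C=\sum_{a,b}z_{ba}P_{ba}\in\mathcal Z_E$.

One has $[C,H]=CH'-H''C$. By the block structure, $\langle CH',H'\rangle=\langle H''C,H''\rangle=0$. Skew-symmetry and (3) now give
$$\Phi_E(H,C)=2\langle CH',H''\rangle=2\sum\nolimits_{a,\alpha,b}x_{a\alpha}y_{\alpha b}z_{ba}.$$
This is twice the trace of a product of three $m\times m$ matrices of independent variables. Lemma 1 and the second inequality in (4) yield $s\ge m^\omega/6=\Omega_\varepsilon(N^\omega)$. ∎

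## V. Algorithms to Generate the Matrix $E$

### A. Block Triangular Structure

The proof of Lemma 5 suggests spending all multiplications within diagonal blocks of equal size. Algorithm 1 does so, applying triangular similarity transformations, as in [4], to random triangular blocks.

> **Algorithm 1** Block Triangular Form
>
> **Require:** a block size $b$, $1\le b\le n$.
>
> 1. Split $n$ into parts $b_j$, with $\lfloor n/b\rfloor$ parts equal to $b$ and at most one smaller part.
> 2. For each $j$, draw a strictly upper triangular $U_j$ and a unit lower triangular $T_j$, both of size $b_j$.
> 3. Set the diagonal blocks of $X$ to $X_j=T_jU_jT_j^{-1}$.
> 4. Draw the entries above these blocks, and set those below them to zero.
> 5. Draw $\mathbf c$, and **return** $E(X,\mathbf c)$ from (1).

**Theorem 3.** Fix $\beta>\omega$. Algorithm 1 can be implemented as a sound straight-line generator of cost $O(Nb^{\beta-1})$, using $O(N^2+Nb^{\beta-1})$ operations of all kinds. Its reach is
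$$d=\binom N2+\sum\nolimits_j\binom{b_j}2\ge\binom N2+\frac{n(b-1)}4,$$
and $d=(N-1)^2$ for $b=n$.

*Proof.* The diagonal blocks of $X$ are nilpotent, so $X$ is nilpotent and the output is admissible. Multiplication and triangular inversion of a block take $O(b^\beta)$ operations over $\mathbb Q$ [16]. The same program is valid for every prime not dividing the denominators of its constants. There are $O(N/b)$ blocks, and the other steps involve no multiplications.

The algorithm makes exactly $d$ draws. Suppose that all entries on the first superdiagonal of each $U_j$ are nonzero. Then $\ker X_j^i=T_j\operatorname{span}(\mathbf e_1,\dots,\mathbf e_i)$ for every $i\le b_j$. This flag determines the unit lower triangular matrix $T_j$, and hence $U_j$. Such draws give distinct outputs, so their number lies between $(1-1/p)^np^d$ and $p^d$. Finally, $\lfloor n/b\rfloor\binom b2\ge n(b-1)/4$. ∎

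**Corollary 1.** Let $s_N(k)$ be the least cost of a sound generator of reach at least $\binom N2+kN$. Then $s_N(0)=0$. For every $\beta>\omega$ there is $c_\beta$ such that, for $8\le k\le\binom{N-1}2/N$,
$$\frac N{18}\Big(\frac{k-7}6\Big)^{\omega-1}\le s_N(k)\le c_\beta Nk^{\beta-1}.$$

*Proof.* For $k=0$, take $b=1$. Otherwise use (6), and Theorem 3 with $b=\min\{n,\lceil8k\rceil+1\}$. ∎

**Remark 3.** With $O(N^2)$ operations, the reach is at most $\binom N2+O(N^{\omega/(\omega-1)})$, and $\binom N2+\Omega(N^{\beta/(\beta-1)})$ is attained for every $\beta>\omega$. Classical matrix multiplication, which is valid for every prime, already gives $\binom N2+\Omega(N^{3/2})$. Thus the triangular count of [4] can be improved within quadratic time, even including the formation of $E$. Its leading term $N^2/2$ cannot be improved unless $\omega=2$.

### B. Prescribed Convergence Speed

**Proposition 2.** For every partition $\mu$ of $n$, there is a generator with outputs in $\mathcal E_\mu$, cost zero and reach $h_\mu$. For every $\beta>\omega$, there is also one of cost $O(N^\beta)$ with the full reach $2h_\mu-n$.

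*Proof.* Draw $\mathbf c$ and a strictly block upper triangular $X$ with block sizes $\mu_1,\mu_2,\dots$. Then $X^j$ vanishes on the first $j$ coordinate blocks, so $E(X,\mathbf c)\in\mathcal E_\mu$. There are $n+\frac12(n^2-\sum_i\mu_i^2)=h_\mu$ free entries.

For the second claim, draw $\mathbf c$ and put $X=TX_0T^{-1}$. Here $X_0$ is the nilpotent Jordan matrix of type $\mu$, and $T$ is the product of a unit lower triangular and an invertible upper triangular matrix, both drawn freely. There are $(1-1/p)^np^{n^2}$ such $T$, and at most $p^{\sum_i\mu_i^2}$ of them give the same $X$. ∎

**Remark 4.** For $1\le\tau\le n$, consensus is reached within $\tau$ steps from every initial state exactly when $\operatorname{rank}E^\tau=1$. These graphs form $\mathcal E_\mu$, where $\mu$ splits $n$ into $\tau$ parts differing by at most one. The threshold of Theorem 2 and Proposition 2 then lies at
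$$h_\mu=\tfrac12\Big(1-\frac1\tau\Big)N^2+O(N).$$
For instance, two-step consensus graphs have $N^2/2+O(N)$ parameters. Of these, $N^2/4+O(N)$ need no multiplications, and any $\varepsilon N^2$ more need $\Omega_\varepsilon(N^\omega)$.

## VI. Numerical Example

Take $N=3$ and $p=3$, for which there are $81$ admissible matrices. With $b=1$, Algorithm 1 returns $27$ of them without multiplying. With $b=2$, two multiplications give
$$X=\begin{bmatrix}1&0\\t&1\end{bmatrix}\begin{bmatrix}0&u\\0&0\end{bmatrix}\begin{bmatrix}1&0\\-t&1\end{bmatrix}=\begin{bmatrix}-tu&u\\-t^2u&tu\end{bmatrix}.$$
This matrix takes seven values, so $63$ admissible matrices are returned. The draws $t=u=1$ and $\mathbf c=(1,1)^\top$ yield
$$E=\begin{bmatrix}0&2&2\\0&2&2\\1&1&2\end{bmatrix},\qquad E^2=\mathbf 1_3\begin{bmatrix}2&0&2\end{bmatrix},$$
and the agents agree after two steps.

For $N=101$, the block sizes $b=1,10,50,100$ give reaches $5050$, $5500$, $7500$ and $10000$. The last is the full value $(N-1)^2$.

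## VII. Conclusion

For generators independent of $p$, with outputs counted as $p\to\infty$, the triangular count $p^{\binom N2}$ marks a computational threshold. Exceeding it by a factor $p^{kN}$, $k\ge8$, costs between $\Omega(Nk^{\omega-1})$ and $O(Nk^{\beta-1})$ multiplications and divisions, for any $\beta>\omega$. Every seed has a corresponding threshold at about half of its parameters. Two questions remain open: the exact trade-off just above $h_\mu$ for a general seed, and whether Proposition 1 holds when the determinant is not returned.
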